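\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\title{An Exact Expansion for Kinetic Energy Plus Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the thresholding theorem of Zhang, Zhao, Shen and Zhou for the kinetic energy plus (KEP) penalty. The univariate objective has an exact second-order expansion, and the sign of one factor in its remainder decides both local and global optimality. This removes the need to count or locate the roots of a cubic, and it treats the convex and nonconvex regimes together. It also shows that in the nonconvex regime the published rule gives the outermost local minimizer, which is not always the global one, and it yields the threshold for the global minimizer in closed form. The same algebra gives a short proof of the oracle properties of the KEP estimators.
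\end{abstract}

\noindent{\bf Keywords:} kinetic energy plus penalties, thresholding operators, nonconvex penalization, global optimality, oracle properties

\section{Introduction}

Many algorithms for sparse regression repeatedly solve a penalized least squares problem in one variable. The solution, as a function of the data, is a thresholding operator. It is explicit for the lasso \citep{Tibshirani1996}, for SCAD \citep{FanLi2001}, for the $\ell_{1/2}$ penalty \citep{Xu2012} and for the transformed $\ell_1$ penalty \citep{ZhangXin2014}.

\citet{KEP2013} introduced the \emph{kinetic energy plus} (KEP) penalty, which interpolates between $\ell_1$ and $\ell_{1/2}$. Their main theorem (in their Section~4.1) gives its thresholding operator in trigonometric form and shows when it is continuous. Their proof locates the three roots of a cubic, once in each of two parameter regimes. \citet{Zhang2013,Zhang2015} extended the statement to Bernstein penalties, with the nonzero value defined implicitly.

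In this paper we prove the theorem from one identity, which writes the excess of the objective over its value at a stationary point as a square times a monotone factor. Evaluated at the stationary point, the factor tests local optimality. Evaluated at the origin, it tests global optimality. The proof needs only one-variable calculus and the formula for $\cos 3\theta$.

Several ingredients come from earlier work. The square-root substitution is used by \citet{Xu2012} and \citet{KEP2013}, the study of the map $b\mapsto b+\Psi'(b)$ for a penalty $\Psi$ follows \citet{FanLi2001}, and the cosine substitution is Vi\`ete's. It is also known that the local and global thresholds of a concave penalty can differ; see \citet{Prater2021} for the log penalty and \citet{ShenYu2026} for $\ell_p$. Our contribution is the use of the exact remainder, together with the global KEP threshold that it gives.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:expansion} derives the identity. Section~\ref{sec:sparse} presents the thresholding results, and Section~\ref{sec:related} compares the argument with earlier ones. Section~\ref{sec:asymp} treats the oracle properties, and Section~\ref{sec:conclusion} concludes. The two theorems are proved in the appendices, independently of each other.

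\section{Problem Formulations} \label{sec:problem}

Fix $\alpha,\eta>0$ and write $t=\alpha\eta$. For $z\in\mathbb{R}$, the KEP penalized least squares objective is
\begin{equation} \label{eqn:J}
J_1(b)=\frac12(z-b)^2+\Psi(|b|), \qquad
\Psi(s)=\frac{\eta}{\alpha}\Big(\sqrt{1+2\alpha s}-1\Big).
\end{equation}
It is continuous and tends to infinity with $|b|$, so it has a global minimizer.

When $t>1$ it can have two local minimizers, so we must say which one is the estimator. Following \citet{FanLi2001}, the proof of \citet{KEP2013} selects the outer one. We keep this convention: \emph{the estimator $\hat b$ is the local minimizer of $J_1$ of largest absolute value.} There are then two questions.
\begin{enumerate}
\item[(1)] What is $\hat b$ as a function of $z$?
\item[(2)] When is $\hat b$ a global minimizer?
\end{enumerate}
The theorem of \citet{KEP2013} answers the first. The identity in the next section answers both.

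\section{An Exact Expansion for the KEP Penalty} \label{sec:expansion}

For $b,c\ge0$ we use throughout the notation
\[
u=\sqrt{1+2\alpha b}, \qquad v=\sqrt{1+2\alpha c}, \qquad
g(v)=c+\Psi'(c)=\frac{v^2-1}{2\alpha}+\frac{\eta}{v}.
\]

\begin{proposition} \label{pro:identity}
For all $b,c\ge0$,
\begin{equation} \label{eqn:identity}
J_1(b)-J_1(c)=\big(g(v)-z\big)(b-c)+\frac{(b-c)^2}{2}\bigg[1-\frac{4t}{v(u+v)^2}\bigg].
\end{equation}
\end{proposition}

\begin{proof}
We have $\Psi(b)-\Psi(c)=\eta(u-v)/\alpha$ and $2\alpha(b-c)=(u-v)(u+v)$. Hence
\[
\Psi(b)-\Psi(c)-\frac{\eta}{v}(b-c)=-\frac{\eta(u-v)^2}{2\alpha v}=-\frac{2t(b-c)^2}{v(u+v)^2}.
\]
Now add $\frac12(z-b)^2-\frac12(z-c)^2=(c-z)(b-c)+\frac12(b-c)^2$.
\end{proof}

The term $\eta(u-v)^2/(2\alpha v)$ is the slack, at the weight $\eta/v$, in the $\chi^2$ concave conjugate from which \citet{KEP2013} construct the penalty. A reweighting step drops this term to obtain an upper bound, whereas (\ref{eqn:identity}) retains it.

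\section{Sparse Estimation Based on the Expansion} \label{sec:sparse}

\subsection{Threshold Operators}

The following is the thresholding theorem of \citet{KEP2013}, with its two cases written together and with global optimality made explicit.

\begin{theorem} \label{thm:main}
Let
\[
\tau=\begin{cases}
\frac{3}{2\alpha}(\alpha\eta)^{2/3}-\frac{1}{2\alpha} & \text{if } \eta\ge 1/\alpha,\\[2pt]
\eta & \text{if } \eta<1/\alpha.
\end{cases}
\]
\begin{enumerate}
\item[\emph{(i)}] For all $\alpha,\eta>0$, the estimator for (\ref{eqn:J}) is
\[
\hat b=S_\alpha(z,\eta):=\begin{cases}
\frac{\sgn(z)}{2\alpha}\,\kappa(|z|) & \text{if } |z|>\tau,\\[2pt]
0 & \text{if } |z|\le\tau,
\end{cases}
\]
where
\[
\kappa(|z|)=\frac{4(2\alpha|z|+1)}{3}\cos^2\bigg[\frac13\arccos\Big({-}\alpha\eta\Big(\frac{3}{2\alpha|z|+1}\Big)^{3/2}\Big)\bigg]-1.
\]
There is no local minimizer outside $\{0,\hat b\}$.
\item[\emph{(ii)}] If $\eta\le1/\alpha$, then $\hat b$ is the unique global minimizer and is continuous in $z$.
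\end{enumerate}
\end{theorem}

\paragraph{Remarks}
The proof is in Appendix~\ref{app:main}. It shows that for $|z|>\tau$ the value $c=|\hat b|$ satisfies $|z|=c+\eta/v$ and $v^3>t$. The further properties that \citet{KEP2013} list after their theorem follow directly. First, $|\hat b|\le|z|$. Second, $d|z|/dc=1-t/v^3>\max\{0,1-t\}$. So $|\hat b|$ is strictly increasing in $|z|$ above the threshold, and for $t<1$ the operator is Lipschitz with constant $1/(1-t)$. Finally, for $t\le1$ we have $J_1''(b)=1-t(1+2\alpha|b|)^{-3/2}>0$ when $b\neq0$, and $J_1'$ jumps upward at $0$. So $J_1$ is then strictly convex.

\subsection{The Global Minimizer}

When $\eta>1/\alpha$, the convention of Section~\ref{sec:problem} is needed: the formula in Theorem~\ref{thm:main}-(i) is false if $\hat b$ is read as the global minimizer. Take $\alpha=1/2$, $\eta=12$ and $z=9$. Then $\tau=\sqrt[3]{972}-1<9$ and $S_\alpha(z,\eta)=3$ (here $v=2$), but
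\[
J_1(3)=42>40.5=J_1(0).
\]
To obtain the global minimizer, only the threshold has to change.

\begin{corollary} \label{cor:global}
Suppose $\eta>1/\alpha$. Let $w$ be the positive solution of $w(1+w)^2=4t$, and put
\[
\tau_*=\frac{(w+1)(3w-1)}{4\alpha}.
\]
Then $\tau_*>\tau$. The set of global minimizers of $J_1$ is $\{0\}$ if $|z|<\tau_*$, is $\{0,S_\alpha(z,\eta)\}$ if $|z|=\tau_*$, and is $\{S_\alpha(z,\eta)\}$ if $|z|>\tau_*$.
\end{corollary}

This is (\ref{eqn:identity}) at $b=0$; see the end of Appendix~\ref{app:main}. The equation for $w$ reads $w^{3/2}+w^{1/2}=2\sqrt t$, so $\sinh3\phi=4\sinh^3\phi+3\sinh\phi$ gives
\[
w=\frac43\sinh^2\Big(\frac13\operatorname{arsinh}\sqrt{27t}\Big).
\]
As a check, set $\eta=\lambda\alpha/(\sqrt{1+2\alpha}-1)$ and let $\alpha\to\infty$, so that $\Psi(|b|)\to\lambda|b|^{1/2}$. Then $\tau_*\to\frac32\lambda^{2/3}$, which is the half threshold of \citet{Xu2012} in the present normalization, while $\tau$ tends to the smaller number $3(\lambda/4)^{2/3}$. The coordinate descent algorithm of \citet{KEP2013} uses only $\eta<1/\alpha$, so the distinction does not affect it.

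\section{Relationships with Earlier Proofs} \label{sec:related}

In each of its two regimes, the proof of \citet{KEP2013} evaluates a cubic at four points to bracket the roots. It also computes a discriminant in one regime, sets aside the middle root in the other, and imports the general trigonometric solution of the cubic. Continuity comes from a criterion of \citet{FanLi2001} or from a separate lemma about the arccosine expression, which is differentiated there to obtain monotonicity and a Lipschitz bound.

In our proof the single inequality $v^3>t$, read off from (\ref{eqn:identity}), does all of this work. It says that a stationary point is a local minimizer. It is the condition $g'(v)>0$, which gives uniqueness, the threshold and continuity. It also puts $3\theta$ in the principal range of the arccosine, which gives the formula. The other roots of the cubic never appear.

The Bernstein version of the theorem \citep{Zhang2013,Zhang2015} also uses the increasing branch of $b+\Psi'(b)$. It leaves the root implicit, and \citet{Zhang2013} refers to the original paper for the KEP formula. Its threshold is again the local one. For global minimizers, \citet{Lu2015} reduce the problem, for a class of concave penalties, to comparing the origin with the largest stationary point. \citet{Prater2021} carry out that comparison for the log penalty using sign charts, monotonicity of the minimizers in $z$, and an intermediate value argument. For KEP the comparison is already contained in (\ref{eqn:identity}). This economy is specific to the square root, and we make no claim about general concave penalties.

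\section{Asymptotic Properties} \label{sec:asymp}

The first line of the proof of Proposition~\ref{pro:identity} also gives, for all $b,c\ge0$,
\begin{equation} \label{eqn:chord}
|\Psi(b)-\Psi(c)|=\frac{2\eta}{u+v}\,|b-c|\le 2\Psi'(c)\,|b-c|.
\end{equation}
This bound yields the two oracle theorems of \citet[Section~6]{KEP2013} together.

Their setting is as follows. Let $\by=\bX\bb^*+\beps$, where the errors are iid with mean $0$ and variance $\sigma^2$. The dimension $p$ is fixed, $\bX$ has deterministic rows $\bx_1^T,\ldots,\bx_n^T$, and $\bC_n=\bX^T\bX/n$ tends to a positive definite matrix $\bC$. Let $\AM=\{j:b_j^*\ne0\}$, and let $\Psi_n$ be the penalty with parameters $\eta_n,\alpha_n$. The full estimator and the one-step estimator \citep{ZouLi2008} are measurable global minimizers of, respectively,
\[
\|\by-\bX\bb\|_2^2+\sum_{j=1}^p\Psi_n(|b_j|)
\qquad\text{and}\qquad
\|\by-\bX\bb\|_2^2+\sum_{j=1}^p\Psi_n'(|b_j^{(0)}|)\,|b_j|,
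\]
where $\sqrt n(\bb^{(0)}-\bb^*)=O_p(1)$.

\begin{theorem} \label{thm:oracle}
Assume $\eta_n/n^{3/4}\to0$, $\eta_n/\sqrt n\to\infty$ and $\alpha_n/\sqrt n\to\gamma\in(0,\infty)$. If $\tilde{\bb}$ is either estimator, then
\begin{enumerate}
\item[\emph{(1)}] $\Pr\big(\{j:\tilde b_j\ne0\}=\AM\big)\to1$;
\item[\emph{(2)}] $\sqrt n(\tilde{\bb}_{\AM}-\bb^*_{\AM})\overset{d}{\longrightarrow}N\big(\mathbf{0},\sigma^2(\bC_{\AM\AM})^{-1}\big)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:oracle}, follows the order of \citet{FanLi2001}: rate, support, then normality. Because (\ref{eqn:chord}) holds globally, the rate follows from one comparison of objective values. The epiconvergence argument of \citet{KEP2013} is not needed.

\section{Conclusion} \label{sec:conclusion}

We have derived the KEP thresholding theorem, for all $\alpha,\eta>0$, from an exact expansion of the objective. A positive stationary point is a local minimizer exactly when $v^3>\alpha\eta$, and a global minimizer exactly when $v(1+v)^2\ge4\alpha\eta$. The first condition gives the operator of \citet{KEP2013}. The second gives the threshold to use when a global minimizer is wanted in the nonconvex regime.

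\appendix

\section{The Proof of Theorem~\ref{thm:main}} \label{app:main}

\begin{proof}
By symmetry assume $z\ge0$. Then $J_1$ is strictly decreasing on $(-\infty,0]$, so we need only consider $b\ge0$. A local minimizer $c>0$ must satisfy $J_1'(c)=g(v)-z=0$. At any such stationary point, (\ref{eqn:identity}) says that
\begin{equation} \label{eqn:sign}
J_1(b)-J_1(c)\ \text{ has the sign of }\ v(u+v)^2-4t \qquad (b\ge0,\ b\ne c).
\end{equation}
The expression on the right is continuous and strictly increasing in $b$, and it equals $4(v^3-t)$ at $b=c$. It is therefore positive near $c$ if $v^3>t$, and negative to the left of $c$ otherwise. Since $c>0$ means $v>1$, the positive local minimizers correspond exactly to the solutions of
\[
g(v)=z, \qquad v>m:=\max\{1,t^{1/3}\}.
\]
Now $g'(v)=(v^3-t)/(\alpha v^2)$ and $g(m)=\tau$, so $g$ is a continuous increasing bijection from $[m,\infty)$ onto $[\tau,\infty)$. If $z\le\tau$ there is no solution. Then $0$ is the only possible local minimizer, and hence is the global one. If $z>\tau$ there is exactly one solution $v$, and $\hat b=(v^2-1)/(2\alpha)$.

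To evaluate it, put $\rho=\sqrt{(2\alpha z+1)/3}$, so that $g(v)=z$ reads $v^2+2t/v=3\rho^2$. From $0<t<v^3$ we get $\rho<v<\sqrt3\rho$. Thus $v=2\rho\cos\theta$ with $0<\theta<\pi/3$, and
\[
2\rho^3\cos3\theta=v^3-3\rho^2v=-2t.
\]
Hence $\theta=\frac13\arccos(-t/\rho^3)$ and $v^2-1=\kappa(z)$. This proves (i).

If $t\le1$ and $z>\tau$, then $v(u+v)^2>4\ge4t$, so $\hat b$ is the unique global minimizer by (\ref{eqn:sign}). Moreover, $t\le1$ gives $m=1$. So for all $z\ge0$ we have $\hat b=(v^2-1)/(2\alpha)$ with $v=g^{-1}(\max\{z,\tau\})$. This is continuous in $z$ and vanishes at $z=0$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Here $m>1$, so $m(1+m)^2<4m^3=4t$ and $w>m$. Substituting $\eta/w=(1+w)^2/(4\alpha)$ gives $\tau_*=g(w)>g(m)=\tau$. The case $0\le z\le\tau$ was settled above. For $z>\tau$ the only candidates are $0$ and $\hat b$. By (\ref{eqn:sign}), $J_1(0)-J_1(\hat b)$ has the sign of $v(1+v)^2-4t$, hence of $v-w$, hence of $z-\tau_*$.
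\end{proof}

\section{The Proof of Theorem~\ref{thm:oracle}} \label{app:oracle}

\begin{proof}
Put $\bh=\sqrt n(\tilde{\bb}-\bb^*)$ and $\bxi=\bX^T\beps/\sqrt n$. Convergence of $\bC_n$ implies $\max_{i\le n}\|\bx_i\|_2^2/n\to0$, so $\bxi\overset{d}{\to}N(\mathbf{0},\sigma^2\bC)$ by the Lindeberg central limit theorem.

Write $d_j(\ba)=\Psi_n'(|a_j|)/\sqrt n=(\eta_n/\sqrt n)(1+2\alpha_n|a_j|)^{-1/2}$. Whenever $\sqrt n(\ba-\bb^*)=O_p(1)$,
\begin{equation} \label{eqn:weights}
d_j(\ba)\overset{p}{\to}0\quad(j\in\AM), \qquad
d_j(\ba)\overset{p}{\to}\infty\quad(j\notin\AM).
\end{equation}
Indeed, $d_j(\ba)=O_p(\eta_n/n^{3/4})$ in the first case, and $\alpha_n|a_j|=O_p(1)$ in the second.

Compare the objective at $\tilde{\bb}$ and at $\bb^*$. The penalties with $j\notin\AM$ are nonnegative at $\tilde{\bb}$ and zero at $\bb^*$, so we may drop them and obtain
\[
\bh^T\bC_n\bh-2\bxi^T\bh\le\sum_{j\in\AM}\delta_j|h_j|.
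\]
Here $\delta_j=2d_j(\bb^*)$ for the full estimator, by (\ref{eqn:chord}), and $\delta_j=d_j(\bb^{(0)})$ for the one-step estimator. By (\ref{eqn:weights}), $\lambda_{\min}(\bC_n)\|\bh\|_2\le2\|\bxi\|_2+o_p(1)$. Hence $\bh=O_p(1)$, and in particular $\Pr(\tilde b_j\ne0)\to1$ for $j\in\AM$.

Now take $\ba=\tilde{\bb}$ for the full estimator and $\ba=\bb^{(0)}$ for the one-step estimator, so that (\ref{eqn:weights}) applies in both cases. If $\tilde b_j\ne0$, stationarity in the $j$th coordinate gives
\[
2\,\big|(\bxi-\bC_n\bh)_j\big|=d_j(\ba).
\]
The left side is $O_p(1)$. For $j\notin\AM$ the right side diverges in probability, so $\Pr(\tilde b_j\ne0)\to0$. This proves (1). For $j\in\AM$ the right side is $o_p(1)$. Together with (1), this gives $(\bC_n)_{\AM\AM}\bh_{\AM}=\bxi_{\AM}+o_p(1)$, and (2) follows from Slutsky's theorem.
\end{proof}

\end{document}
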